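# On the Hardness of K-Subspaces with Separated Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tao and Balzano showed that the K-subspaces objective has no finite approximation ratio, even for $K=2$, using instances whose two subspaces must intersect. We ask what remains of this hardness when an algorithm only has to compete with solutions whose subspaces are at angle at least $\theta$. The data are arbitrary, and the algorithm may return any subspaces of the prescribed dimensions. We find a sharp change at the right angle. For every fixed $\theta<90^\circ$, no polynomial time algorithm achieves ratio $2^{(\log N)^c}$ on $N$ points unless NP has quasi-polynomial time algorithms, where $c>0$ is an absolute constant. At $\theta=90^\circ$ the problem is equivalent to minimum bisection up to constant factors, and it has an $O(\log R)$-approximation, where $R$ is the total dimension of the subspaces. We also show that a finite ratio is achievable for every $\theta>0$.

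## 1 Problem Formulation

Let $X\in\mathbb R^{D\times N}$ have the data points $x_1,\dots,x_N$ as its columns. Let $r_1,\dots,r_K$ be positive integers with sum $R$.

**Definition 1.** A solution to the *K-subspaces* (KSS) problem is a partition $\mathcal C=(C_1,\dots,C_K)$ of $\{1,\dots,N\}$ together with subspaces $\mathcal S_k\subseteq\mathbb R^D$ of dimensions $r_k$. Its cost is

$$\sum_{k=1}^K\sum_{i\in C_k}\operatorname{dist}(x_i,\mathcal S_k)^2 .$$

Its *angle* is the smallest angle between nonzero vectors of two different subspaces. For $0\le\theta\le\pi/2$, $\mathrm{OPT}_\theta$ is the least cost of a solution with angle at least $\theta$. An *$\alpha$-approximation at angle $\theta$* returns a solution, of any angle, with cost at most $\alpha\cdot\mathrm{OPT}_\theta$.

The case $\theta=0$ is the ordinary KSS problem. Tao and Balzano [19] proved that it admits no finite $\alpha$ for $K=2$ unless P = NP. Their reduction encodes a vertex separator as the intersection $\mathcal S_1\cap\mathcal S_2$. Like the hardness results for covering points by lines or hyperplanes [12, 4], it shows that testing for cost 0 is hard.

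That approach says nothing about two separated subspaces, because noiseless data on independent subspaces can be segmented by linear algebra [5]. Separation is also a standard assumption in recovery guarantees for generative models [18, 10, 20]. It is therefore natural to hope that separation alone makes KSS well approximable. We obtain the following picture for $K=2$.

| Angle | Ratio achievable in polynomial time |
|---|---|
| $\theta=0$ | none finite [19] |
| $0<\theta<\pi/2$ | finite (Theorem 14), but not $2^{(\log N)^c}$ (Theorem 4) |
| $\theta=\pi/2$ | $O(\log R)$ (Theorem 10); equivalent to minimum bisection (Proposition 13) |

Theorem 4 is the main result. It shows that an angle of $89^\circ$ does not permit even a polylogarithmic ratio. We know of no earlier inapproximability result for two separated subspaces. On the algorithmic side, approximation schemes such as [6] take time exponential in the dimensions $r_k$.

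Our lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, which is stronger than P ≠ NP. The two bounds in the middle row are far apart, and we do not determine the best ratio there.

## 2 Inapproximability for $\theta<\pi/2$

### 2.1 Smooth Label Cover

Our reduction starts from label cover with a strong form of Khot's smoothness property [8].

**Definition 2.** A *label cover* instance is a bipartite multigraph $(A,B,E)$ without isolated vertices, with a nonempty label set $\Sigma_w$ for each vertex $w$ and a map $\pi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. A labeling $(a_w)$ satisfies $e$ if $\pi_e(a_u)=a_v$. The *value* is the largest fraction of edges satisfied by one labeling. The instance is *$\delta$-smooth* if, for all $u\in A$ and distinct $a,a'\in\Sigma_u$, at most a $\delta$ fraction of the edges at $u$ have $\pi_e(a)=\pi_e(a')$.

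The next theorem comes from the standard manifold-versus-point construction [17, 3]. We derive it here in order to record its smoothness.

**Theorem 3.** *Given a 3CNF formula of size $n$ and an integer $t\ge\log_2 n$, one can construct in time $2^{\operatorname{poly}(t)}$ a $2^{-t}$-smooth label cover instance. Its value is 1 if the formula is satisfiable, and at most $2^{-t}$ otherwise.*

*Proof.* We use the list-decoding form of the Arora–Sudan low-degree test [3], which gives an absolute constant $c_0$ with the following property. Let $\ell\ge2$ and $\delta\le1/2$, and let $q\ge(\ell/\delta)^{c_0}$ be prime. Every $f:\mathbb F_q^\ell\to\mathbb F_q$ has a list of at most $\delta^{-c_0}$ polynomials $Q_i$ of degree at most $\ell$ such that, for every assignment of polynomials of degree at most $\ell$ to the lines of $\mathbb F_q^\ell$,

$$\Pr_{\text{line},\ x\in\text{line}}\big[\text{the line's polynomial agrees with } f \text{ at } x,\text{ but no } Q_i\text{ does}\big]\le\delta .$$

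Set $\delta=2^{-t-2}$. The PCP theorem and parallel repetition [2, 16] turn the formula into a system of two-variable constraints, each satisfiable on its own. The system has value 1 or at most $\delta^{c_0+1}$, and its alphabet has size $2^{O(t)}$. Index its variables by points of $\{0,1\}^\ell$, where $\ell=\operatorname{poly}(t)$. Embed the alphabet in $\mathbb F_q$ for a sufficiently large prime $q=2^{O(t)}$.

A vertex $u\in A$ consists of a constraint, on variables $x$ and $x'$, and two vectors $w,w'\in\mathbb F_q^\ell$. For $s\in\mathbb F_q^3$ put

$$\phi_u(s)=x+s_1(x'-x)+s_2w+s_3w' .$$

The labels of $u$ are the trivariate polynomials $P$ of degree at most $\ell$ for which $(P(0,0,0),P(1,0,0))$ satisfies the constraint. Let $B=\mathbb F_q^\ell$, with label sets $\mathbb F_q$. For each $s$, join $u$ to $\phi_u(s)$ by an edge with map $P\mapsto P(s)$.

The instance is $(\ell/q)$-smooth by the Schwartz–Zippel lemma. The multilinear extension of a satisfying assignment satisfies every edge.

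Now suppose the formula is unsatisfiable. Consider labels $P_u$ on $A$ and $f$ on $B$, and let $(Q_i)$ be the list of $f$. Choose $u,s,s'$ uniformly. Discard the cases where $(s_2,s_3)$ and $(s_2',s_3')$ are linearly dependent or $\tau\mapsto\phi_u(s+\tau s')$ is constant; these have probability at most $3/q$. In the remaining cases this map traces a uniformly random line, and $P_u$ restricts to a polynomial on it.

This is a randomized assignment of polynomials to lines, so the test applies by averaging. For uniform $\tau$, the pair $(u,s+\tau s')$ is a uniform edge. Hence at most a $\delta+3/q$ fraction of edges are satisfied at a point where no $Q_i$ agrees with $f$.

Every other satisfied edge $(u,s)$ has $P_u(s)=Q_i(\phi_u(s))$ for some $i$. Fix $i$. The probability that this happens with $P_u\ne Q_i\circ\phi_u$ is at most $\ell/q$. If $P_u=Q_i\circ\phi_u$, then $Q_i$ satisfies the constraint of $u$, which has probability at most $\delta^{c_0+1}$. The value is therefore at most $2\delta+(3+\ell\delta^{-c_0})/q\le2^{-t}$. □

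### 2.2 Inapproximability Result for $K=2$

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for every fixed $0<\theta<\pi/2$. Consider $N$ rational points in $\mathbb R^N$, with $K=2$ and $r_1=r_2=N/2-1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no polynomial time algorithm distinguishes between*

$$\mathrm{OPT}_\theta\le1\qquad\text{and}\qquad\mathrm{OPT}_0>2^{(\log N)^c}.$$

We will measure angles through reflections. Suppose that $X$ is invertible and that a diagonal sign matrix $\sigma$ splits its columns into two nonempty groups. Then $X\sigma X^{-1}$ maps $y_1+y_2$ to $y_1-y_2$, for $y_1,y_2$ in the spans of the two groups. If the spans are at angle $\vartheta$, maximizing $\|y_1-y_2\|/\|y_1+y_2\|$ gives

$$\|X\sigma X^{-1}\|=\cot(\vartheta/2).\tag{1}$$

**The construction** Fix a rational $\kappa\in(1,2]$ with $\kappa^2\le\cot(\theta/2)$. Implied constants may depend on $\kappa$, and the formula size $n$ is assumed large. Put

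$$L=\lceil\log_2n\rceil,\qquad G=2^L,\qquad\rho=L^3 .$$

Take the instance of Theorem 3 with $t=L^5$. Let $m$ be the size of its largest label set, and let $\varepsilon=(2m)^{-\rho}2^{-\rho^2}$.

*The index set.* Let
$$Z_0=\{(u,z):u\in A,\ z\subseteq\Sigma_u,\ |z|\le\rho\},\qquad n_0=|Z_0|.$$
If a label $a_u$ is chosen for each $u$, the number $n_1$ of pairs in $Z_0$ with $a_u\in z$ does not depend on the choice. Add new index sets $O$ and $O'$ of sizes $n_0+n_1$ and $2n_0-n_1$.

The data will be indexed by $Z=Z_0\cup O\cup O'$, so $N=4n_0$. Each of $O,O'$ has at least $N/4$ elements, and together they have $3N/4$. For $f\in\mathbb R^Z$, let $\|f\|_Z^2$ be the average of the squared entries of $f$.

*Consistent families.* We identify sets with their indicator vectors. A family $F=(F_u)_{u\in A}$ of multilinear polynomials, with $F_u$ defined on the subsets of $\Sigma_u$, is *consistent* if

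- neither $F_u(\emptyset)$ nor $F_u(\Sigma_u)$ depends on $u$, and
- for each $v\in B$, the function $F_v(y):=F_u(\pi_e^{-1}(y))$ on subsets of $\Sigma_v$ is the same for all edges $e=(u,v)$.

Such a family gives a vector in $\mathbb R^Z$, with entry $F_u(z)$ at $(u,z)$, entry $F_u(\emptyset)$ throughout $O$, and entry $F_u(\Sigma_u)$ throughout $O'$.

A *$p$-random* subset contains each element independently with probability $p$. For an edge $e=(u,v)$ and $\beta,p\in[0,1]$, take a $\beta$-random $y\subseteq\Sigma_v$ and then a $p$-random $z\subseteq\pi_e^{-1}(y)$. Define

$$\|F\|_{e,\beta,p}^2=\mathbb E\,F_u(z)^2,\qquad\|F\|^2=\|F\|_Z^2+\mathbb E_{e}\int_0^1\!\!\int_0^1\|F\|_{e,\beta,p}^2\,d\beta\,dp .$$

These are computable from the coefficients of $F$, since

$$\mathbb E\prod_{a\in T}z_a=\beta^{|\pi_e(T)|}p^{|T|}.\tag{2}$$

*A norm that charges for degree.* Let $d$ be the least integer with $NG\kappa^{1-d}/(\kappa-1)\le\varepsilon$. Then $d\le\operatorname{poly}(L)$. For $j\le d$, let $\mathcal L_j$ be the space of consistent families of degree at most $j$, with the norm above. For $j>d$, let $\mathcal L_j=\mathbb R^Z$, with norm $\|\cdot\|_Z$. For $f\in\mathbb R^Z$ define

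$$\|f\|_*^2=\min\Big\{\sum_{j\ge0}\kappa^{2j}\|f_j\|^2\ :\ f_j\in\mathcal L_j,\ \ f=\sum_{j\ge0}f_j\text{ on }Z\Big\}.\tag{3}$$

Let $M_j$ be the Gram matrix of a basis of $\mathcal L_j$, and let $V_j$ be its evaluation matrix on $Z$. By least squares, $\|f\|_*^2=f^\top\Gamma^{-1}f$, where $\Gamma=\sum_j\kappa^{-2j}V_jM_j^{-1}V_j^\top$. The terms with $j>d$ equal $N\kappa^{-2j}I$. So $\Gamma$ is rational, positive definite, and computable in time $2^{\operatorname{poly}(L)}$.

*The data.* Let $W$ be the diagonal matrix with entries $\kappa^d$ on $Z_0$ and 1 on $O\cup O'$. The data matrix is a rational $X\in\mathbb R^{Z\times Z}$ satisfying

$$\|W\gamma\|_*\le\|X\gamma\|_Z\le\kappa\|W\gamma\|_*\qquad\text{for all }\gamma\in\mathbb R^Z.\tag{4}$$

To obtain it, diagonalize the quadratic form $NW\Gamma^{-1}W$ over the rationals, and round the square roots of the diagonal entries up by a factor of at most $\kappa$. Set $r=N/2-1$.

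**The high level ideas of the proof** A cluster of $r+1$ points is cheap when its points are nearly linearly dependent. A cheap solution thus amounts to two near-dependencies $g,h$ with disjoint supports. By (3) and (4), near-dependencies are essentially consistent families of low degree.

A satisfying labeling gives such a pair in degree 1. Its reflection raises degrees by at most one, so the reflection has norm close to 1 and the angle is close to $\pi/2$.

Soundness is delicate because $\kappa$ is close to 1. High degrees are only mildly penalized, so $g$ and $h$ behave like analytic functions rather than polynomials of bounded degree. We show that $g_u$ has few large coefficients. Away from them $g_u$ is nonzero on small sets, so $h_u$ vanishes to high order at $\emptyset$. The Schwarz lemma carries this vanishing from $p=0$ to $p=1$, that is, from $u$ to its neighbor $v$. It follows that $h_v$ depends on the images of the few labels singled out by $g_u$.

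Averaging down to a univariate polynomial is the symmetrization method [13]. It was recently applied to exact polynomials with complementary supports in [9]. Our last step is Fourier decoding in the manner of Håstad [7].

**The proof** We begin with completeness.

**Proposition 5.** *If the label cover instance has value 1, the columns of $X$ split into two halves whose spans are at angle at least $\theta$. Moreover, $\mathrm{OPT}_\theta\le256$.*

*Proof.* Let $(a_w)$ satisfy every edge, and set $s_u(z)=z_{a_u}$. This family is consistent and has degree 1. Its vector in $\mathbb R^Z$ has $N/2$ ones and $N/2$ zeros, and these define the two halves.

Multiplication by $\sigma=1-2s$ maps $\mathcal L_j$ into $\mathcal L_{j+1}$ without increasing norms. Hence $\|\sigma f\|_*\le\kappa\|f\|_*$ for every $f$. Since $\sigma$ commutes with $W$, (4) gives $\|X\sigma X^{-1}\|\le\kappa^2$. By (1), the spans are at angle at least $\theta$.

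Each half consists of $r+1$ independent points. Its best $r$-dimensional subspace lies in its span, and the cost of that subspace is the least squared singular value of the half. Let $f$ be $s$ or $1-s$, and let $\gamma=W^{-1}f$. Then $\gamma$ is supported on the corresponding half, and

$$\|\gamma\|_Z^2\ge\tfrac14,\qquad\|X\gamma\|_Z^2\le\kappa^2\|f\|_*^2\le\kappa^4\|f\|^2\le2\kappa^4 .$$

So each half costs at most $8\kappa^4\le128$. □

For soundness we use three classical facts about a univariate polynomial $P$ of degree at most $j$ with $\max_{[0,1]}|P|=1$.

1. For $\omega>1$, let $\mathcal E_\omega$ be the interior of the ellipse with foci $0,1$ and semi-axes summing to $\omega/2$. Then $|P|\le\omega^j$ on $\mathcal E_\omega$ (Bernstein).
2. The coefficients of $P$ are at most $2^{O(j)}$ in absolute value (by fact 1 and Cauchy's estimate).
3. $\int_0^1|P|=\Omega((j+1)^{-2})$ (by Markov's bound on $P'$).

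**Lemma 6.** *There are constants $C>1$, $\zeta\in(0,1)$ and $\xi\in(0,1/2)$, depending only on $\kappa$, with the following property. Let $\phi=\sum_{j\le d}\phi_j$, where $\phi_j$ is a univariate polynomial of degree at most $j$ with coefficients in a Euclidean space. Suppose $\|\phi_j\|\le M\kappa^{-j/2}$ on $[0,1]$, and write $\phi(p)=\sum_ia_ip^i$. Then*

(a) *$\|a_i\|\le MC^{i+1}$ for all $i$;*

(b) *$\|\phi(1)\|\le CM\zeta^{i}+C^{i}\max_{i'<i}\|a_{i'}\|$ for all $i\ge1$;*

(c) *$\|\phi(0)\|\le CM$, even if the bounds on the $\phi_j$ are assumed only on $[\xi,1-\xi]$.*

*Proof.* Taking inner products with unit vectors reduces the lemma to scalar coefficients. Let $\omega=\kappa^{1/4}$. Summing fact 1 over $j$ gives $|\phi|=O(M)$ on $\mathcal E_\omega$. Cauchy's estimate at 0 then gives (a).

For (b), let $P=\sum_{i'<i}a_{i'}p^{i'}$. On $\mathcal E_\omega$ we have $|P|\le2^{O(i)}\max_{i'<i}|a_{i'}|$. Let $\chi$ map $\mathcal E_\omega$ conformally onto the unit disc with $\chi(0)=0$, and put $\zeta=|\chi(1)|$. Since $\phi-P$ vanishes to order $i$ at 0, the Schwarz lemma gives $|(\phi-P)(1)|\le\zeta^i\sup_{\mathcal E_\omega}|\phi-P|$. This implies (b).

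For (c), choose $\xi$ so small that 0 lies in the corresponding ellipse for the interval $[\xi,1-\xi]$. □

Suppose $\|f\|_*\le G$. Take a decomposition attaining (3), and let $\tilde f=\sum_{j\le d}f_j\in\mathcal L_d$. Every entry of $f_j$ on $Z$ is at most $\sqrt N G\kappa^{-j}$ in absolute value. Our choice of $d$ therefore gives

$$|f-\tilde f|\le\varepsilon\quad\text{and}\quad\kappa^{-d}|f|\le\varepsilon\qquad\text{at every index of }Z.\tag{5}$$

**Proposition 7.** *Let $g,h\in\mathbb R^Z$ have disjoint supports and satisfy $\|g\|_*,\|h\|_*\le G$. Suppose $|g|\ge1/2$ on $O$ and $|h|\ge1/2$ on $O'$. Then the label cover instance has value greater than $2^{-L^5}$.*

*Proof.* Let $g_j,h_j,\tilde g,\tilde h$ be as above. Call an edge $e$ *good* if

$$\sum_{j\le d}\kappa^{2j}\int_0^1\!\!\int_0^1\big(\|g_j\|_{e,\beta,p}^2+\|h_j\|_{e,\beta,p}^2\big)\,d\beta\,dp\le8G^2 .$$

The left side averages to at most $2G^2$, so at least $3/4$ of the edges are good. By (2), each integrand is a nonnegative polynomial of degree at most $2j$ in each variable. Applying fact 3 in each variable shows that, on a good edge,

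$$\|g_j\|_{e,\beta,p},\ \|h_j\|_{e,\beta,p}\le M\kappa^{-j/2}\qquad\text{for all }\beta,p\in[0,1],\tag{6}$$

where $M=O(G)$.

*Step 1: a short list for $u$.* Write $\tilde g_u(z)=\sum_Tc_T\prod_{a\in T}z_a$. Call $T$ *heavy* if $1\le|T|\le\rho$ and $|c_T|>(4\rho)^{-|T|}$. Let $J_u$ be the union of the heavy sets.

Suppose $u$ lies on a good edge. For a multilinear $P$ and a $p$-random $z$, Parseval's identity reads

$$\mathbb E\,P(z)^2=\sum_T(p(1-p))^{|T|}\,\big(\partial_TP(p,\dots,p)\big)^2 .$$

By (6) with $\beta=1$, the vector $(\partial_T(g_j)_u(p,\dots,p))_{|T|=i}$ has norm at most $(\xi(1-\xi))^{-i/2}M\kappa^{-j/2}$ for $p\in[\xi,1-\xi]$. It is a polynomial in $p$ of degree at most $j$. Lemma 6(c) gives

$$\sum_{|T|=i}c_T^2\le C^2M^2(\xi(1-\xi))^{-i}.$$

For large $n$ there are therefore at most $G^{3i}$ heavy sets of size $i$. In particular, $|J_u|\le G^{4\rho}=2^{4L^4}$.

Let $(u,z)\in Z_0$, and suppose $z$ contains no heavy set. Then

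$$|\tilde g_u(z)|\ge\tfrac12-\varepsilon-\sum_{i\ge1}\binom\rho i(4\rho)^{-i}\ge\tfrac12-\varepsilon-(\exp(1/4)-1)>\varepsilon .$$

By (5), $g(u,z)\ne0$. Hence $h(u,z)=0$, and so

$$|\tilde h_u(z)|\le\varepsilon.\tag{7}$$

Call a good edge $e=(u,v)$ *useful* if $\pi_e$ is injective on $J_u$. By smoothness, at most a $2^{8L^4-L^5}$ fraction of all edges are good but not useful. So at least half of the edges are useful.

*Step 2: a small bias at which $\tilde h_v$ is not too small.* Let $\psi_v(\beta)$ be the mean of $\tilde h_v$ on a $\beta$-random set. Choose $\beta_v\in(0,G^{-4}]$ at which $|\psi_v|$ is at least half of its maximum on $[0,G^{-4}]$. This choice depends only on $v$. We claim that if $v$ lies on a good edge, then

$$|\psi_v(\beta_v)|\ge2^{-O(L^2)}.\tag{8}$$

By (6) with $p=1$, Lemma 6 applies to $\psi_v$. Also $\psi_v(1)$ is the value of $\tilde h$ on $O'$, so $|\psi_v(1)|\ge1/4$. Choose $i_0=O(L)$ with $CM\zeta^{i_0}\le1/8$. By Lemma 6(b), some coefficient of $\psi_v$ of order less than $i_0$ has absolute value at least $2^{-O(L)}$.

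Let $0<b\le1/(2C)$. By fact 2, the terms of order less than $i_0$ have a sum of absolute value at least $2^{-O(L)}b^{i_0-1}$ somewhere on $[0,b]$. By Lemma 6(a), the remaining terms contribute at most $2^{O(L)}b^{i_0}$ there. The implied constants do not depend on $b$. Taking $b=G^{-c_1}$ for a sufficiently large constant $c_1\ge4$ proves (8).

*Step 3: crossing an edge.* Fix a useful edge $e=(u,v)$. For the rest of the proof, $y$ is a $\beta_v$-random subset of $\Sigma_v$, and $\|\cdot\|_2$ is the associated $L^2$ norm.

Let $I(y)$ be the indicator that $\pi_e^{-1}(y)$ contains no heavy set. It depends only on $y\cap\pi_e(J_u)$. Since $\pi_e$ is injective on each heavy set,

$$\Pr[I(y)=0]\le\sum_{i\ge1}G^{3i}\beta_v^i\le\tfrac12 .\tag{9}$$

Let $\phi(p)\in L^2$ be the function $y\mapsto I(y)\,\mathbb E_z\tilde h_u(z)$, where $z$ is a $p$-random subset of $\pi_e^{-1}(y)$. By (6) and Jensen's inequality, Lemma 6 applies to $\phi$. Note that $\phi(1)=I\tilde h_v$.

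When $I(y)=1$, the coefficient of $p^i$ at $y$ is the sum of the coefficients of $\tilde h_u$ over the $i$-element subsets of $\pi_e^{-1}(y)$. For $i\le\rho$, Möbius inversion and (7) bound each of these by $2^\rho\varepsilon$. Their sum is thus at most $(2m)^\rho\varepsilon=2^{-\rho^2}$. Lemma 6(b) gives

$$\|I\tilde h_v\|_2\le CM\zeta^\rho+C^\rho2^{-\rho^2}=2^{-\Omega(L^3)}.$$

On the other hand, $\|\tilde h_v\|_2\ge2^{-O(L^2)}$ by (8). Thus $\|I\tilde h_v\|_2=o(\|\tilde h_v\|_2)$.

Let $H$ be obtained from $\tilde h_v$ by averaging over the coordinates in $\pi_e(J_u)$. Then $H$ is independent of $I$, so (9) gives

$$\|H\|_2\le\sqrt2\,\|IH\|_2\le\sqrt2\,\|\tilde h_v-H\|_2+o(\|\tilde h_v\|_2).$$

By the triangle inequality, for large $n$,

$$\|\tilde h_v-H\|_2\ge\tfrac13\|\tilde h_v\|_2 .\tag{10}$$

*Step 4: the labeling.* Give $u$ a uniformly random label from $J_u$. For $v$, expand $\tilde h_v$ in the orthonormal $\beta_v$-biased Fourier basis. Sample a set $S$ with probability proportional to its squared coefficient, and give $v$ a uniformly random element of $S$. Use arbitrary labels where these rules are undefined.

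We always have $|S|\le d$. On a useful edge, (10) says that $S$ meets $\pi_e(J_u)$ with probability at least $1/9$. The expected fraction of satisfied edges is therefore at least $1/(18d\,2^{4L^4})$, which exceeds $2^{-L^5}$. □

It remains to extract $g$ and $h$ from an arbitrary cheap solution, whose clusters need not have equal sizes.

**Proposition 8.** *If $\mathrm{OPT}_0\le G^2$, then vectors $g,h$ as in Proposition 7 exist.*

*Proof.* Take a solution of cost at most $G^2$. Let $Y$ be obtained by projecting each column of $X$ onto its subspace. Let $\mathcal N_k$ be the space of vectors $\gamma$ supported on $C_k$ with $Y\gamma=0$. Then $\dim\mathcal N_k\ge|C_k|-r$, so the two dimensions sum to at least 2.

Let $\gamma\in\mathcal N_k$ with $\|\gamma\|_Z=1$. By (4),
$$\|W\gamma\|_*\le\|(X-Y)\gamma\|_Z\le G.$$
By (5), $\gamma$ is within $\varepsilon$ of 0 on $Z_0$, and within $\varepsilon$ of a constant on each of $O$ and $O'$. Some entry of $\gamma$ has absolute value at least 1. Hence

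$$|\gamma|\ge\tfrac12\text{ throughout }O\quad\text{or}\quad|\gamma|\ge\tfrac12\text{ throughout }O'.\tag{11}$$

So evaluation at one index of $O$ and one index of $O'$ is injective on $\mathcal N_k$. This gives $|C_k|\le r+2<3N/4$, and therefore $C_k$ contains at most one of the sets $O,O'$. Applying (11) again, evaluation at a single index is injective on $\mathcal N_k$.

Both spaces therefore have dimension exactly 1. One cluster contains $O$ and the other contains $O'$. Multiplying normalized vectors of the two spaces by $W$ gives $g$ and $h$. □

We can now prove Theorem 4. The reduction runs in time $2^{\operatorname{poly}(L)}$. The number $N$ does not depend on $\kappa$, so there is an absolute $c>0$ with $2^{(\log N)^c}\le G/6$ for large $n$. A satisfiable formula gives $\mathrm{OPT}_\theta\le256$ by Proposition 5. An unsatisfiable formula gives $\mathrm{OPT}_0>G^2$ by Propositions 7 and 8. Dividing the data by 16 completes the proof. □

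If the output must also be separated, even very slightly, the total inapproximability of [19] returns.

**Corollary 9.** *Fix $0<\theta<\pi/2$ and $K=2$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$, no polynomial time algorithm whose outputs have angle at least $2^{-(\log N)^c}$ achieves a finite ratio at angle $\theta$.*

*Proof.* Use the same $X$ with $r_1=r_2=N/2$. The solutions of cost 0 are exactly the splits into two halves, together with their spans. For a satisfiable formula, $\mathrm{OPT}_\theta=0$ by Proposition 5.

Conversely, suppose some split $\sigma$ has angle at least $6/G$. By (1), $\|X\sigma X^{-1}\|\le G/3$. Let $f$ be the indicator of either half. Since $\|\mathbf 1\|_*\le\sqrt2$, (4) gives

$$\|f\|_*\le\big\|\tfrac12(I\pm X\sigma X^{-1})XW^{-1}\mathbf 1\big\|_Z\le\tfrac G3\,\kappa\sqrt2\le G.$$

By (5), each of $O,O'$ lies within one half. They are too large to lie in the same half. Proposition 7 now shows that the formula is satisfiable. □

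## 3 Approximability for $\theta>0$

In this section $R\le D$. As is customary, we treat real arithmetic and singular value decompositions as exact.

### 3.1 Approximability Result for $\theta=\pi/2$

**Theorem 10.** *For every $K\ge2$, a solution with mutually orthogonal subspaces and cost $O(\log R)\cdot\mathrm{OPT}_{\pi/2}$ can be found in time $\operatorname{poly}(N,D)+R^{O(K)}$. The implied constants are absolute.*

Let $H=(X^\top X)^{1/2}$. We partition the graph with edge weights $H_{ij}^2$. This matrix takes the role that the projection onto the row space of $X$ has in [5].

For $C\subseteq\{1,\dots,N\}$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the principal submatrix $H[C]$. Define

$$\operatorname{cut}(C)=\sum_{i\in C,\ j\notin C}H_{ij}^2,\qquad\operatorname{tail}_r(C)=\sum_{l>r}\lambda_l^2,\qquad\Psi(\mathcal C)=\sum_k\big(\operatorname{cut}(C_k)+\operatorname{tail}_{r_k}(C_k)\big).$$

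**Lemma 11.** *Every orthogonal solution with partition $\mathcal C$ costs at least $\Psi(\mathcal C)/2$. One of cost at most $\Psi(\mathcal C)$ can be computed.*

*Proof.* By the Eckart–Young theorem, $\Psi(\mathcal C)$ is the least value of $\|H-B\|_F^2$ over matrices $B$ that are block diagonal along $\mathcal C$ with block ranks at most $r_k$.

If $Y$ holds the projected data of an orthogonal solution, then $(Y^\top Y)^{1/2}$ is such a matrix. The first claim follows from the Araki–Yamagami inequality [1],
$$\|(X^\top X)^{1/2}-(Y^\top Y)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F.$$

For the second claim we use the following Procrustes fact.

(P) *If $X'^\top X'=X^\top X$, and $Y'$ has the shape of $X'$ and rank at most $D$, then one can compute $Y\in\mathbb R^{D\times N}$ with $Y^\top Y=Y'^\top Y'$ and $\|X-Y\|_F\le\|X'-Y'\|_F$.*

To see this, take any $Y_0\in\mathbb R^{D\times N}$ with the same Gram matrix as $Y'$. The matrices $XY_0^\top$ and $X'Y'^\top$ have the same nonzero singular values. A singular value decomposition gives an orthogonal $Q$ for which $\langle X,QY_0\rangle$ equals their sum, and this sum is at least $\langle X',Y'\rangle$. Set $Y=QY_0$.

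Now apply (P) to $H$ and the optimal $B$. The clusters of $Y$ span orthogonal subspaces of dimensions at most $r_k$. Since $R\le D$, these extend to orthogonal subspaces of the required dimensions. □

Next we replace the tails by vertex weights. Write $H=\sum_j\eta_jv_jv_j^\top$, with $\eta_1\ge\dots\ge\eta_N\ge0$ and orthonormal $v_j$. For a cutoff $t\in[0,N]$, let $\tau_j=\min(1,\max(0,t-j+1))$, and set

$$w^t_i=\sum_j\tau_j\,v_j(i)^2,\qquad p^t_i=\sum_j(1-\tau_j)\,\eta_j^2\,v_j(i)^2 .$$

Write $w^t(C)$ and $p^t(C)$ for the sums over $i\in C$.

**Lemma 12.** *For every set $C$ and positive integer $r$:*

(a) *some multiple $t$ of $1/4$ satisfies $w^t(C)\le r+\frac14$ and $p^t(C)\le2(\operatorname{cut}(C)+\operatorname{tail}_r(C))$;*

(b) *if $w^t(C)\le r+\frac12$, then $\operatorname{tail}_r(C)\le4(\operatorname{cut}(C)+p^t(C))$.*

*Proof.* Let $a_j=\sum_{i\in C}v_j(i)^2$. Define two nonincreasing step functions on $[0,|C|]$, extended by zero. The function $F_1$ takes the value $\eta_j$ on an interval of length $a_j$. The function $F_2$ takes the value $\lambda_l$ on $(l-1,l]$. Then

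$$p^t(C)=\int_{w^t(C)}^\infty F_1^2,\qquad\operatorname{tail}_r(C)=\int_r^\infty F_2^2 .$$

We compare them by the Hoffman–Wielandt argument. Let $u_l$ be orthonormal eigenvectors of $H[C]$, padded with zeros. The numbers $\langle v_j,u_l\rangle^2$ have row sums $a_j$ and column sums 1. The monotone coupling minimizes squared distance, so

$$\int(F_1-F_2)^2\le\sum_{j,l}\langle v_j,u_l\rangle^2(\eta_j-\lambda_l)^2=\sum_l\|Hu_l-\lambda_lu_l\|^2=\operatorname{cut}(C).$$

For (a), note that $w^t(C)$ is nondecreasing and 1-Lipschitz in $t$, and runs from 0 to $|C|$. Take the least multiple of $1/4$ with $w^t(C)\ge\min(r,|C|)$. Then $w^t(C)\le r+1/4$ and $p^t(C)\le\int_r^\infty F_1^2$. The claim follows from $F_1^2\le2F_2^2+2(F_1-F_2)^2$.

For (b), the function $F_2$ is constant on $(r,r+1]$. Hence
$$\operatorname{tail}_r(C)\le2\int_{r+1/2}^\infty F_2^2\le4p^t(C)+4\operatorname{cut}(C).\qquad\square$$

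*Proof of Theorem 10.* We first obtain ratio $O(\log N)$. Try all $(4N+1)^K$ choices of cutoffs $t_1,\dots,t_K$. For each, put $\hat w^k_i=\lfloor4Nw_i^{t_k}\rfloor$ and consider the problem

$$\min_{\mathcal C}\ \sum_k\big(\operatorname{cut}(C_k)+p^{t_k}(C_k)\big)\quad\text{subject to}\quad\hat w^k(C_k)\le(4r_k+1)N\ \text{ for all }k.\tag{12}$$

By Lemmas 11 and 12(a), some choice of cutoffs gives an optimum of at most $6\,\mathrm{OPT}_{\pi/2}$. Conversely, a feasible partition has $w^{t_k}(C_k)\le r_k+1/2$. By Lemmas 12(b) and 11, it yields an orthogonal solution whose cost is at most 5 times its objective value. So it suffices to approximate (12).

Räcke's theorem [15] computes a distribution over polynomially many weighted trees $T$ whose leaves are the vertices of the graph. Let $\operatorname{cut}_T(C)$ be the least weight of tree edges separating $C$ from the other leaves. The theorem guarantees, for all $C$, that $\operatorname{cut}(C)\le\operatorname{cut}_T(C)$ for every $T$, and that $\mathbb E_T\operatorname{cut}_T(C)\le O(\log N)\operatorname{cut}(C)$.

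On each tree, color all nodes with $K$ colors, subject to the constraints of (12) on the leaves. Minimize twice the weight of the bichromatic edges plus $\sum_kp^{t_k}(C_k)$. Dynamic programming does this in time $N^{O(K)}$, by recording the root color and the $K$ loads of each subtree.

The tree objective is at least the objective of (12). Any partition of the leaves extends to a coloring whose bichromatic edges weigh at most $\sum_k\operatorname{cut}_T(C_k)$. The best tree therefore gives ratio $O(\log N)$.

It remains to reduce $N$ to at most $R^4$ at a constant loss. Project the data onto their top $R$ left singular vectors. The squared error is at most $\mathrm{OPT}_{\pi/2}$. By the triangle inequality and (P), the projected instance in $\mathbb R^R$ has optimum at most $4\,\mathrm{OPT}_{\pi/2}$. So we may assume $D=R$, and we discard zero points.

For an orthogonal solution with projections $P_k$, the numbers $b_k=\|P_kx\|^2/\|x\|^2$ now sum to 1. Therefore
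$$1-\max_kb_k\le1-\sum_kb_k^2\le2(1-\max_kb_k).$$
With each point assigned to its nearest subspace, the cost is thus within a factor 2 of $\sum_x\|x\|^2(1-\sum_kb_k^2)$. This quantity depends on the data only through the tensor $\sum_xx^{\otimes4}/\|x\|^2$. Carathéodory's theorem, used as in [11], gives at most $R^4$ rescaled data points with the same tensor. Solving that instance instead loses a factor of at most 4. □

The remaining difficulty is exactly that of weighted minimum bisection.

**Proposition 13.** *Let $K=2$, and require orthogonal outputs. An $\alpha(n)$-approximation for minimum bisection on $n$ vertices, with $\alpha$ nondecreasing, gives ratio $O(\alpha(R^{O(1)}))$ at angle $\pi/2$. Conversely, ratio $\alpha$ at angle $\pi/2$ gives ratio $4\alpha$ for minimum bisection.*

*Proof.* For the first claim we reduce (12) to bisection. Let $Q=4N^2+1$, give vertex $i$ the size $m_i=1+Q\hat w_i^1+Q^2\hat w_i^2$, and let $m=\sum_im_i$. Whether a partition is feasible depends only on the total size $\mu$ of $C_1$, so we try each feasible $\mu$.

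Add terminals $s_1,s_2$ of sizes $2m-\mu$ and $m+\mu$. A split into equal total sizes must separate them, and must put original vertices of total size $\mu$ with $s_1$. Give the edges $ij$, $is_2$ and $is_1$ the weights $2H_{ij}^2$, $p_i^{t_1}$ and $p_i^{t_2}$. The weight of the split is then the objective of (12). Finally, replace each vertex by a path with as many vertices as its size, using edges too heavy for an $\alpha$-approximation to cut.

For the converse, take a graph on $n$ vertices with edge weights $c_{ij}$ of total $\Omega$. We adapt the encoding of [19]: use the points $\sqrt{2\Omega}\,e_i$ and $\sqrt{c_{ij}}(e_i+e_j)$ in $\mathbb R^n$, with $r_1=r_2=n/2$. A bisection gives coordinate subspaces whose cost equals its weight.

Consider an orthogonal solution of cost $\varphi$, and let $P$ be the projection onto $\mathcal S_1$. If $\varphi\ge\Omega$, any bisection will do. Otherwise, let $P'$ be the coordinate projection onto the vertices whose points lie in the first cluster. The vertex points give $2\Omega\|P-P'\|_F^2\le\varphi$. So $P$ and $P'$ have the same rank, and $P'$ defines a bisection. By the triangle inequality on the edge points, its weight is at most $(\sqrt\varphi+\sqrt{2\Omega}\,\|P-P'\|)^2\le4\varphi$. □

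The same terminals reduce uniform sparsest cut to bisection, by trying every size for one side. A recent preprint [14] proves that uniform sparsest cut is NP-hard to approximate within every constant. By that result, the ratio in Theorem 10 cannot be made constant unless P = NP.

### 3.2 Approximability Result for General $\theta>0$

Finally, we show that a positive angle always permits some finite ratio.

**Theorem 14.** *For $K=2$, rational data and $\theta>0$, ratio $(N/\theta)^{O(N)}$ at angle $\theta$ is achievable in polynomial time.*

*Proof.* It suffices to find a solution of cost at most $(N/\theta)^{O(N)}\tau$ when given a positive $\tau\ge\mathrm{OPT}_\theta$. Indeed, the best cost of a partition is a sum of eigenvalues of rational positive semidefinite matrices. It is therefore either 0 or at least $2^{-\operatorname{poly}}$ in the input length, and we can try polynomially many powers of two for $\tau$.

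Let $M=X^\top X+\tau I$. For $f\in\mathbb R^N$ put $T_f=M^{1/2}\operatorname{diag}(f)M^{-1/2}$, so that $T_{fg}=T_fT_g$.

Take a solution attaining $\mathrm{OPT}_\theta$, with projected data $Y$, and let $s$ indicate either of its clusters. The projection of $\mathcal S_1\oplus\mathcal S_2$ onto one summand along the other has norm at most $1/\sin\theta\le2/\theta$. Hence $\|Y\operatorname{diag}(s)\gamma\|\le(2/\theta)\|Y\gamma\|$ for all $\gamma$. Together with $\|X-Y\|\le\sqrt\tau$, this gives $\|T_s\|\le8/\theta$. Thus $\|T_s\|_F\le b:=8\sqrt N/\theta$.

Start with each point in its own group. Merge two groups whenever there is no vector $f$ that is constant on all current groups, equals 1 on the first and 0 on the second, and has $\|T_f\|_F\le b$. This test is a least squares problem. By induction, every group stays inside one cluster of the optimal solution.

When no merge is possible, the indicator of each group is a product of fewer than $N$ such vectors $f$. So every sign vector $\sigma$ that is constant on groups has $\|T_\sigma\|^2\le F:=(Nb^N)^2$. Viewing $\sigma$ as a diagonal matrix, this gives $M/F\preceq\sigma M\sigma\preceq FM$. Averaging over these $\sigma$ yields

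$$M/F\preceq M_0\preceq FM,$$

where $M_0$ is the block diagonal part of $M$ along the groups.

Define the size of a group as the number of eigenvalues of its block that exceed $2F\tau$. For the optimal clusters, $M[C_k]$ has at most $r_k$ eigenvalues above $2\tau$. Hence the groups inside $C_k$ have total size at most $r_k$.

Subset-sum dynamic programming finds some partition of the groups with these size bounds. For each of its clusters $C_k$, the matrix $M[C_k]$ has at most $r_k$ eigenvalues above $2F^2\tau$. Fitting the best subspace to each cluster therefore costs at most $2NF^2\tau$ in total. □
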